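# Uniform Convergence and Symmetrisation for Examples with Overlapping Receptive Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Training examples collected on a graph overlap: each is computed from independent latent variables, such as node features or edges, that other examples also read. If every variable is read by at most $k$ of the $n$ examples, the average of one fixed loss is known to concentrate as if there were $n/k$ independent examples. Bounds in terms of VC dimension or Rademacher complexity, however, have relied on colouring the examples so that each colour class is independent. They are vacuous once every two examples overlap, which can happen for $k=2$. We close this gap. For every overlap pattern and every class of VC dimension $d$, we show that the minimax excess risk is of order $\min\{1,\sqrt{d/\nu}\}$, where $\nu\ge n/k$ is the fractional packing number of the pattern. By diffusing the Rademacher signs over the latent variables, we also prove that the expected generalisation gap of any class is at most $2k$ times its Rademacher complexity on the dependent sample. The constant $2k$ is exactly optimal for every $k$. With $N$ latent variables it can be replaced by $12\sqrt{k\ln(2N)}$. For graph neural networks, these results turn transductive complexity bounds into inductive guarantees.

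## 1 Introduction

Classical learning theory bounds the generalisation gap by symmetrisation. The sample is compared with a ghost sample, and corresponding examples are exchanged at random (Vapnik and Chervonenkis 1971; Giné and Zinn 1984). This requires that one example can be exchanged without changing the others, which fails on graphs. The receptive fields of nearby nodes contain the same features, and any two rows of an adjacency matrix contain a common entry. We ask how much of the classical theory survives such overlap.

**Read-$k$ samples.** A family of functions of independent variables is *read-$k$* if each variable enters at most $k$ of the functions. Sums of such families satisfy Chernoff bounds with $n$ replaced by $n/k$ (Finner 1992; Gavinsky et al. 2015). Wang, Guo and Ramon (2017), the closest work to ours, introduced weights from a fractional packing and derived learning bounds through sup-norm covering numbers. These covering numbers are infinite even for threshold classifiers. To our knowledge it has remained unresolved, even for $k=2$, whether read-$k$ samples satisfy a VC theorem or a symmetrisation inequality that does not degrade with the number of variables per example.

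**Learning-theoretic analysis of dependent data.** The standard approach splits the sample into independent groups. It goes back to Hoeffding (1963), and was developed for dependency graphs by Janson (2004) and Usunier, Amini and Gallinari (2005); see Zhang and Amini (2024) for a survey. It gives the rate $\sqrt{d\chi/n}$, where $\chi$ is the fractional chromatic number of the graph joining overlapping examples. If each example reads at most $a$ variables, then $\chi\le ak$. This is satisfactory for bounded $a$, but $\chi$ can equal $n$ when $k=2$.

For graph neural networks (GNNs), the oracle inequality of Chen et al. (2026) carries the square of the receptive field size. Keriven and Viegas (2026) study inductive generalisation on latent-position random graphs. Results under Dobrushin's condition (Dagan et al. 2019; arXiv:2612.24970) address a different regime, since a read-$2$ example can be completely determined by the other examples.

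**Transductive analysis.** Our graph setting draws on the work of Esser, Vankadara and Ghoshdastidar (2021). They treat the graph as a fixed part of the hypothesis class and bound the transductive Rademacher complexity (El-Yaniv and Pechyony 2009) of a GNN. The diffusion operator is absorbed into the Rademacher average, where it contributes a maximum row sum, or a maximum column norm times $\sqrt{\log n}$. They do not consider generalisation to newly drawn data. We diffuse the Rademacher signs through the matrix that records which example reads which variable. The diffused signs then decide which variables to resample, and the same two norms become symmetrisation constants.

**Contributions and paper structure.**

1) In Section 2.2 we prove a VC theorem for overlapping examples, including fast rates, with no dependence on the number of variables per example.

2) In Section 2.3 we prove a symmetrisation inequality for arbitrary classes, with constant $\min\{2k,\,12\sqrt{k\ln(2N)}\}$.

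3) In Section 3 we use planted models to show that the VC rate is minimax optimal for *every* overlap pattern, and that the constant $2k$ cannot be lowered.

4) In Section 4 we apply the results to message passing of any depth and to stochastic block models.

Section 5 concludes. The proofs, and the classical results they use, are in the appendix.

## 2 Statistical Framework for Overlapping Examples

Section 2.1 defines the model and shows that it cannot be reduced to an independent sample with the same marginals. Sections 2.2 and 2.3 give a distribution-free and a distribution-dependent bound.

### 2.1 Framework for Read-$k$ Samples

Let $X_1,\dots,X_N$ be independent, with arbitrary distributions. The examples are
$$Z_i=\phi_i(X_{A_i})\in\mathcal Z,\qquad i\in[n],$$
where the sets $A_i\subseteq[N]$ are fixed and non-empty and the maps $\phi_i$ are measurable. We encode the overlap by the matrix $S\in\{0,1\}^{n\times N}$ with $S_{ij}=1$ if and only if $j\in A_i$. The sample is *read-$k$* if every column sum of $S$ is at most $k$.

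**Generalisation gap.** Let $\mathcal F$ be a class of measurable losses $f:\mathcal Z\to[0,1]$. We take classes to be countable to avoid questions of measurability. For weights $w\ge0$ with $|w|=\sum_iw_i>0$, define
$$\widehat{\mathcal L}_w(f)=\frac1{|w|}\sum_iw_if(Z_i),\qquad \mathcal L_w(f)=\mathbb E\,\widehat{\mathcal L}_w(f),\qquad \Delta_w=\sup_{f\in\mathcal F}\big|\widehat{\mathcal L}_w(f)-\mathcal L_w(f)\big|.$$
We drop the subscript for equal weights. If the examples have a common marginal, then $\mathcal L_w$ is the usual risk for every $w$.

**Fractional packings.** We call $w\ge0$ a *packing* if $S^\top w\le\mathbf 1$, and $y\ge0$ a *cover* if $Sy\ge\mathbf 1$. By linear programming duality,
$$\nu(S):=\max_{w\text{ packing}}|w|=\min_{y\text{ cover}}|y|.$$
We always have $\nu(S)\ge1$. For a read-$k$ sample the equal weights $w_i=1/k$ form a packing, so $\nu(S)\ge n/k$.

**Complexity measures.** For independent uniform signs $\sigma_i$, let
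$$\mathfrak R_n=\mathbb E_{X,\sigma}\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\sigma_if(Z_i)\Big|,\qquad 
\mathfrak R^*_m=\sup_{z_1,\dots,z_m}\mathbb E_\sigma\sup_{f\in\mathcal F}\Big|\frac1m\sum_{s=1}^m\sigma_sf(z_s)\Big|.$$
The first is evaluated on the dependent sample. Apart from normalisation and the absolute value, it is an expected transductive Rademacher complexity of the kind studied by Esser et al. (2021). The second is its worst-case version. One might hope to use an independent sample with the same marginals instead, but this fails.

**Proposition 1 (Independent copies do not control the gap).** *For every $n\ge2$ there are a read-$2$ sample and a finite binary class such that $\Delta\ge1-n^{-3}$ surely, while independent examples with the same marginals have Rademacher complexity at most $2/n$.*

### 2.2 Generalisation Bound from the VC Dimension

Throughout, $C$ denotes a universal constant whose value may change between occurrences.

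**Theorem 1 (Uniform convergence under overlap).** *Let $w$ be a packing with $|w|\ge1$, let $m_l=\lceil2^{l-1}|w|\rceil$ for $l\ge0$, and let $\delta\in(0,1)$. Then $\mathbb E\Delta_w\le2\sum_{l\ge0}\mathfrak R^*_{m_l}$, and with probability at least $1-\delta$,*
$$\Delta_w\le2\sum_{l\ge0}\mathfrak R^*_{m_l}+C\sqrt{\frac{\ln(2/\delta)}{|w|}}.\tag{1}$$
*If $\mathcal F$ is binary with VC dimension $d\ge1$, then $\mathbb E\Delta_w\le C\sqrt{d/|w|}$, and with probability at least $1-\delta$,*
$$\Delta_w\le C\sqrt{\frac{d+\ln(1/\delta)}{|w|}}.\tag{2}$$
*If moreover $|w|\ge d$, then with probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}\Big|\sqrt{\mathcal L_w(f)}-\sqrt{\widehat{\mathcal L}_w(f)}\Big|\le C\sqrt{\frac{d\ln(e|w|/d)+\ln(1/\delta)}{|w|}}.\tag{3}$$

**Effective sample size.** Equations (2) and (3) are the classical bounds for $|w|$ independent examples. In particular, ordinary empirical risk minimisation on a read-$k$ sample has excess risk $O(\sqrt{dk/n})$, without knowing $S$ or $k$. By (3), every hypothesis with zero training error has risk $O\big(\frac{dk}n\ln\frac{en}{dk}\big)$ when $n\ge dk$. For real-valued classes, (1) transfers any polynomial rate $\mathfrak R_m^*=O(m^{-\alpha})$ to $O(|w|^{-\alpha})$.

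**A chain of transductive splits.** The proof does not look for disjoint examples, since there may be none. It draws about $|w|/2$ examples and resamples only the variables that exactly one of them reads. This gives a random split of a fixed set of points, to which the classical argument applies. The shared variables that remain form a new overlapping sample with half the load. The next step can therefore use twice as many points.

### 2.3 Generalisation Bound from the Rademacher Complexity

Worst-case complexity can be uninformative when the complexity on typical data is small. The next result uses only the latter.

**Theorem 2 (Symmetrisation for read-$k$ samples).** *For every read-$k$ sample and every class $\mathcal F$,*
$$\mathbb E\Delta\le\min\Big\{2k,\ 12\sqrt{k\ln(2N)}\Big\}\,\mathfrak R_n.\tag{4}$$
*Moreover, for every convex non-decreasing $\Phi:[0,\infty)\to\mathbb R$,*
$$\mathbb E\,\Phi(\Delta)\le\mathbb E\,\Phi\Big(2k\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\sigma_if(Z_i)\Big|\Big).\tag{5}$$

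For $k=1$ this is the classical symmetrisation inequality. For the rows of a random graph with independent edges it holds with constant $4$, at every edge density.

**Diffusing the signs.** Give variable $j$ the score $(S^\top\sigma)_j$, and let $B_t(\sigma)$ be the set of variables with score at least $t$. The theorem follows from the exact identity
$$\sum_i\big(f(Z_i)-\mathbb Ef(Z_i)\big)=\int_{-k}^{k}\mathbb E_\sigma\,\mathbb E\Big[\sum_i\sigma_if(Z_i)\,\Big|\,X_{B_t(\sigma)},\sigma\Big]\,dt.\tag{6}$$
Flipping $\sigma_i$ shifts the scores of all variables in $A_i$ by the same amount. For example $i$, this has the same effect as moving the threshold, so the integral telescopes. The sets $B_t(\sigma)$ are common to all examples and all losses, which allows Jensen's inequality to remove the conditioning.

**From column sums to column norms.** Only thresholds with $|t|\le\|S^\top\sigma\|_\infty$ contribute. This range is always bounded by the largest column sum, which is at most $k$. Typically it is of the order of the largest column norm, at most $\sqrt k$, times $\sqrt{\ln(2N)}$. These two estimates give the two constants in (4).

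## 3 Sharpness under Planted Models

We now plant structure in the latent variables to obtain matching lower bounds.

### 3.1 Minimax Risk for Every Overlap Pattern

Let $\mathcal H$ be a class of binary classifiers with VC dimension $d\ge1$. Consider all samples with overlap matrix $S$ whose labelled examples have a common marginal $D$. Let $\mathcal E(S,\mathcal H)$ be the minimax expected excess $0$–$1$ risk under $D$, relative to the best classifier in $\mathcal H$. The learner knows $S$ and may be randomised or improper.

**Theorem 3 (Minimax excess risk).** *For every $S$ and $\mathcal H$,*
$$\frac1{16}\min\Big\{1,\sqrt{\frac d{\nu(S)}}\Big\}\le\mathcal E(S,\mathcal H)\le C\min\Big\{1,\sqrt{\frac d{\nu(S)}}\Big\}.$$
*Empirical risk minimisation weighted by an optimal packing attains the upper bound.*

**Role of duality.** The two bounds use the two sides of the same linear program. A packing tells the learner how to weight the examples. A cover shows how to plant about $\nu(S)$ independent observations among the latent variables so that each example finds one with constant probability.

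### 3.2 The Optimal Symmetrisation Constant

In view of Theorem 1, one might expect (4) to hold with $C\sqrt k$. It does not.

**Theorem 4 (Lower bounds for symmetrisation).**

*(a) For every $k\ge1$ and $\eta>0$ there are a read-$k$ sample and a finite class with $\Delta\ge1-\eta$ surely and $\mathfrak R_n\le\frac1{2k}+\eta$.*

*(b) For all integers $2\le r\le k$ there are a read-$k$ sample with $N\le r^{2r}$ and a finite class with $\Delta\ge\frac12$ surely and $\mathfrak R_n\le3/\sqrt{kr}$.*

By (a), the best constant depending only on $k$ is exactly $2k$. Taking $r$ of order $\min\{k,\ln N/\ln\ln N\}$ in (b) shows that (4) is optimal in $(k,N)$ up to a factor $O(\sqrt{\ln\ln N})$. Overlap thus costs a factor $\sqrt k$ in the VC bound, but can cost a factor $k$ in the distribution-dependent bound.

## 4 Influence of Depth and Graph Density on the Generalisation Gap

Fix a graph on $n$ nodes. Node $j$ carries an independent variable $X_j$, containing its features and any label noise. Let $A_i$ be the ball of radius $K$ around node $i$, and let $Z_i=(i,(j,X_j)_{j\in A_i})$. Assume that the label of $i$ is a function of $Z_i$. The loss at $i$ of any $K$-layer message passing network is then also a function of $Z_i$, and $\mathcal L$ is the risk on the same graph with newly drawn features and labels.

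Let $k_K$ be the size of the largest ball. Here $\nu(S)$ is the fractional distance-$K$ domination number of the graph, which we denote by $\nu_K\ge n/k_K$. Theorems 1 and 2 immediately give the following.

**Corollary 1 (Inductive bounds for $K$-layer GNNs).** *For any class of such losses,*
$$\mathbb E\Delta\le12\sqrt{k_K\ln(2n)}\;\mathfrak R_n.$$
*For a binary loss class of VC dimension $d\ge1$ we have $\mathbb E\Delta\le C\sqrt{dk_K/n}$, and an optimal packing $w$ gives $\mathbb E\Delta_w\le C\sqrt{d/\nu_K}$.*

**Influence of depth.** Two examples overlap whenever their nodes are within distance $2K$, so a colouring may need up to $k_K^2$ colours. Corollary 1 needs only the volume $k_K$ of one ball. On random graphs, this can separate a vacuous bound from the optimal one already at depth one.

**Proposition 2 (Stochastic block models).** *Let $K=1$ and let $n\ge4$ be even. Draw the graph, independently of $X$, from a block model with two equal communities and edge probabilities $p\ge q\ge4\sqrt{\ln n/n}$. With probability at least $1-1/n$, every two examples overlap and*
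$$\frac1{p+q}\le\nu_1\le\frac4{p+q}.$$
*Moreover, for a fixed binary class of VC dimension $d\ge1$,*
$$\mathbb E\sup_f\big|\widehat{\mathcal L}(f)-\mathbb E\widehat{\mathcal L}(f)\big|\le C\sqrt{d(p+q)},$$
*where both expectations are over the graph and the features.*

In this regime $\chi=n$, so colouring gives no information. Theorem 3 identifies the minimax rate as $\min\{1,\sqrt{d(p+q)}\}$. That lower bound ranges over all local feature maps, and a particular smooth architecture may do better.

## 5 Conclusion

Agnostic classification from overlapping examples has the minimax rate of $\nu(S)$ independent examples. The Rademacher complexity of the dependent sample controls the generalisation gap of every class, with optimal constant $2k$.

Three questions remain. We do not know whether the factor $\sqrt{\ln\ln N}$ between Theorems 2 and 4(b) can be removed. In the realisable case, we do not know whether a different learner can avoid the logarithm in (3). Finally, (4) holds in expectation, and a high-probability version computable from one observed sample would need a further argument.

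# Appendix

Appendix A fixes notation and states the results we cite. Appendices B–G contain the proofs in the order of the statements.

## A Notation and Standard Results

For $B\subseteq[N]$, let $E_B$ be conditional expectation given $X_B$, defined by integrating out the other coordinates. If $g$ depends only on $X_A$, independence gives $E_Bg=E_{A\cap B}\,g$. Besides the inequalities of Jensen, Hoeffding and Pinsker, we use four facts.

**(F1)** If flipping one of $m$ signs changes $F(\sigma)$ by at most $c$, then $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2mc^2/8}$ (McDiarmid 1989).

**(F2)** If $\|a\|_2\le1$, then $\mathbb E\exp(\langle a,\sigma\rangle^2/4)\le\sqrt2$. This holds because the even moments of $\langle a,\sigma\rangle$ are at most those of a standard Gaussian.

**(F3)** A binary class of VC dimension $d\ge1$ has at most $(em/d)^d$ patterns on $m\ge d$ points (Sauer 1972). It satisfies $\mathfrak R_m^*\le C\sqrt{d/m}$ (Dudley 1978; Vershynin 2018, Section 8.3).

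**(F4)** Every seminorm $\rho$ on $\mathbb R^n$ satisfies $\mathbb E\rho(\sigma)^2\le2(\mathbb E\rho(\sigma))^2$ (Latała and Oleszkiewicz 1994).

## B Proof of Proposition 1: Independent Copies

For each pair $\{i,j\}\subseteq[n]$, let $X_{\{i,j\}}$ be uniform on $[n^3]$. Put $Z_i=(i,(X_{\{i,j\}})_{j\ne i})$, which is a read-$2$ sample. For each possible array $x$, let $f_x$ be the indicator of the set of its $n$ indexed rows. Every $f_x$ has $\mathcal L(f_x)=n^{-3(n-1)}\le n^{-3}$, whereas $\widehat{\mathcal L}(f_x)=1$ at $x=X$.

Now draw the rows independently. The probability that some two agree on their common entry is at most $\binom n2n^{-3}\le1/n$. Otherwise each $f_x$ is non-zero on at most one row. The Rademacher complexity is therefore at most $2/n$. ∎

## C Proof of Theorem 1: Uniform Convergence

### C.1 Construction of the chain

A *view* is a pair $(i,V)$ with $V\subseteq A_i$. We define distributions $\pi_l$ on views recursively.

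Under $\pi_0$, the index $i$ has probability $w_i/|w|$ and $V=A_i$. Given $\pi_l$, draw $m_l$ independent views $(i_s,V_s)$ from it. Let $O$ be the set of variables that lie in $V_s$ for at least two values of $s$. Define $\pi_{l+1}$ as the law of $(i_1,V_1\cap O)$. By symmetry, this is also the law of $(i_s,V_s\cap O)$ for every $s$.

The law of the index is the same under all $\pi_l$. We claim that
$$\pi_l(j\in V)\le\theta_l:=\frac{2^{-l}}{|w|}\qquad\text{for all }j\in[N].\tag{7}$$
For $l=0$ this is the packing condition. Inductively, independence and a union bound give
$$\pi_{l+1}(j\in V)\le\theta_l\cdot(m_l-1)\theta_l\le\theta_l/2,$$
because $m_l-1\le2^{l-1}|w|$.

Define
$$P_lf=\sum_{(i,V)}\pi_l(i,V)\,E_Vf(Z_i),$$
which is a function of $X$. Then $P_0f=\widehat{\mathcal L}_w(f)$. By (7),
$$\sup_f|P_lf-\mathcal L_w(f)|\le\pi_l(V\ne\emptyset)\le N\theta_l\longrightarrow0.\tag{8}$$

### C.2 Each step is a transductive split

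Given $2m$ points $z=(z_s^{+1},z_s^{-1})_{s\le m}$ and signs $\sigma$, write
$$a_f=\frac1m\sum_sf(z_s^{\sigma_s}),\qquad b_f=\frac1m\sum_sf(z_s^{-\sigma_s}).$$

**Lemma 1 (Comparison with a random split).** *Let $\psi:[0,1]^2\to[0,\infty)$ be continuous and convex, and let $\Phi$ be convex and non-decreasing. With $m=m_l$,*
$$\mathbb E\,\Phi\Big(\sup_f\psi(P_lf,P_{l+1}f)\Big)\le\sup_z\,\mathbb E_\sigma\,\Phi\Big(\sup_f\psi(a_f,b_f)\Big).$$

*Proof.* Draw the views $(i_s,V_s)$ as above, independently of $X$. Let $X',X^{(1)},\dots,X^{(m)}$ be further independent copies of $X$. Define $W_s$ and $W'_s$ by evaluating $\phi_{i_s}$ with its inputs taken as follows.

| | on $V_s\cap O$ | on $V_s\setminus O$ | on $A_{i_s}\setminus V_s$ |
|---|---|---|---|
| $W_s$ | $X$ | $X$ | $X^{(s)}$ |
| $W_s'$ | $X$ | $X'$ | $X^{(s)}$ |

Integrating first over the copies and then over the views gives
$$\mathbb E\Big[\frac1m\sum_sf(W_s)\,\Big|\,X\Big]=P_lf,\qquad \mathbb E\Big[\frac1m\sum_sf(W'_s)\,\Big|\,X\Big]=P_{l+1}f.$$
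By Jensen's inequality, the left side of the lemma is at most
$$\mathbb E\,\Phi\Big(\sup_f\psi\Big(\frac1m\sum_sf(W_s),\frac1m\sum_sf(W_s')\Big)\Big).\tag{9}$$

Condition on the views. The set $V_s\setminus O$ is disjoint from $V_{s'}$ for every $s'\ne s$. Exchanging $X$ and $X'$ on this set therefore exchanges $W_s$ with $W_s'$ and leaves every other pair unchanged. It also preserves the joint law of all the latent variables.

Hence (9) is unchanged if we exchange each pair according to an independent sign $\sigma_s$. Conditioning on the $2m$ points proves the lemma. ∎

### C.3 Summing over the chain

Let $G_l=\sup_f|P_lf-P_{l+1}f|$. By (8), $\Delta_w\le\sum_lG_l$.

For fixed points $z$, the quantity
$$\sup_f|a_f-b_f|=\sup_f\Big|\frac1m\sum_s\sigma_s\big(f(z_s^{+1})-f(z_s^{-1})\big)\Big|$$
has mean at most $2\mathfrak R_m^*$, and one sign changes it by at most $2/m$. Lemma 1 and (F1) give, for $\lambda>0$,
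$$\mathbb EG_l\le2\mathfrak R^*_{m_l},\qquad \mathbb Ee^{\lambda G_l}\le\exp\Big(2\lambda\mathfrak R^*_{m_l}+\frac{\lambda^2}{2m_l}\Big).$$
The first inequality proves the bound in expectation.

Put $\delta_l=2^{-l-1}\delta$. By Markov's inequality and a union bound, with probability at least $1-\delta$, all $l$ satisfy
$$G_l\le2\mathfrak R^*_{m_l}+\sqrt{\frac{2\ln(1/\delta_l)}{m_l}}\le2\mathfrak R^*_{m_l}+2\sqrt{\frac{(l+1)\ln(2/\delta)}{2^l|w|}}.$$
Summing proves (1). For a binary class, (F3) gives $\sum_l\mathfrak R^*_{m_l}\le C\sqrt{d/|w|}$. This proves (2) and the corresponding bound in expectation.

### C.4 Relative deviations

Take $\psi(a,b)=(\sqrt a-\sqrt b)^2=a+b-2\sqrt{ab}$. This function is convex and satisfies $\psi(a,b)\le(a-b)^2/(a+b)$, with the convention $0/0=0$.

Fix $z$ and a binary $f$, and let $e_s=f(z_s^{+1})-f(z_s^{-1})$. The sum $a_f+b_f$ does not depend on $\sigma$, and $\|e\|_2^2\le m(a_f+b_f)$. If $e=0$, then $\psi(a_f,b_f)=0$. Otherwise
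$$m\,\psi(a_f,b_f)\le\frac{\langle e,\sigma\rangle^2}{\|e\|_2^2}.$$

Let $H_l=\sup_f\psi(P_lf,P_{l+1}f)$. Since $2m_l\ge|w|\ge d$, Lemma 1 together with (F2) and (F3) gives
$$\mathbb E\exp(m_lH_l/4)\le\sqrt2\,(2em_l/d)^d.$$

Write $\Lambda=d\ln(e|w|/d)+\ln(1/\delta)$, so that $\Lambda\ge d\ge1$. Note that $2^{l-1}|w|\le m_l\le2^l|w|$. With probability at least $1-\delta$, all $l$ satisfy
$$H_l\le\frac4{m_l}\Big(d\ln\frac{2em_l}d+\ln\frac{\sqrt2}{\delta_l}\Big)\le\frac{8(2l+3)\Lambda}{2^l|w|}.$$
By (8), the left side of (3) is at most $\sum_l\sqrt{H_l}\le C\sqrt{\Lambda/|w|}$. ∎

## D Proof of Theorem 2: Symmetrisation

Write $R_\sigma(f)=\sum_i\sigma_if(Z_i)$ and $B_t=\{j:(S^\top\sigma)_j\ge t\}$. The operators $E_B$ act only on $X$. All integrands below are step functions of $t$.

### D.1 The identity (6)

Fix $i$ and $f$, and put $g=f(Z_i)$. For $j\in A_i$, write
$$(S^\top\sigma)_j=\sigma_i+h_j.$$
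The number $h_j$ does not depend on $\sigma_i$, and $|h_j|\le k-1$. Define
$$u(t)=E_{\{j\in A_i:\ h_j\ge t\}}\,g.$$
Then $u$ does not depend on $\sigma_i$. It equals $g$ for $t\le-(k-1)$ and $\mathbb Eg$ for $t>k-1$.

Since $g$ depends only on $X_{A_i}$, we have $E_{B_t}g=u(t-\sigma_i)$. Averaging over $\sigma_i$ and integrating,
$$\begin{aligned}
\int_{-k}^k\mathbb E_{\sigma_i}\big[\sigma_iE_{B_t}g\big]\,dt
&=\frac12\int_{-k}^k\big(u(t-1)-u(t+1)\big)\,dt\\
&=\frac12\int_{-k-1}^{-k+1}u(t)\,dt-\frac12\int_{k-1}^{k+1}u(t)\,dt\\
&=g-\mathbb Eg.
\end{aligned}$$
Averaging over the other signs and summing over $i$ gives (6), that is,
$$n\big(\widehat{\mathcal L}(f)-\mathcal L(f)\big)=\int_{-k}^k\mathbb E_\sigma\,E_{B_t}R_\sigma(f)\,dt.\tag{10}$$

### D.2 The constant $2k$

Let $t$ be uniform on $[-k,k]$. By (10) and Jensen's inequality,
$$\Phi(\Delta)\le\mathbb E_{t,\sigma}\,E_{B_t}\,\Phi\Big(\frac{2k}n\sup_f|R_\sigma(f)|\Big).$$
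For fixed $(t,\sigma)$, taking the expectation over $X$ removes $E_{B_t}$. This proves (5). The choice $\Phi(x)=x$ gives the first constant in (4).

### D.3 The constant $12\sqrt{k\ln(2N)}$

Let $B^0_t=[N]$ for $t\le0$ and $B_t^0=\emptyset$ for $t>0$. These sets do not depend on $\sigma$, so $\mathbb E_\sigma E_{B_t^0}R_\sigma(f)=0$.

Put $M=\|S^\top\sigma\|_\infty\le k$. We have $B_t=B_t^0$ whenever $|t|>M$. Thus (10) becomes
$$n\big(\widehat{\mathcal L}(f)-\mathcal L(f)\big)=\mathbb E_\sigma\int_{-M}^{M}\big(E_{B_t}-E_{B_t^0}\big)R_\sigma(f)\,dt.$$

Consider the seminorm $\rho(a)=\frac1n\mathbb E_X\sup_f|\sum_ia_if(Z_i)|$, for which $\mathbb E\rho(\sigma)=\mathfrak R_n$. Jensen's inequality, applied to each of the two conditional expectations, followed by Cauchy–Schwarz and (F4), gives
$$\mathbb E\Delta\le4\,\mathbb E_\sigma[M\rho(\sigma)]\le4\sqrt2\,(\mathbb EM^2)^{1/2}\,\mathfrak R_n.$$
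Every column of $S$ has squared norm at most $k$. By (F2), $\mathbb Ee^{M^2/(4k)}\le\sqrt2N$, and so $\mathbb EM^2\le4k\ln(2N)$. Since $8\sqrt2<12$, the proof is complete. ∎

## E Proof of Theorem 3: Minimax Excess Risk

**Upper bound.** The $0$–$1$ loss class of $\mathcal H$ has VC dimension $d$. A minimiser of $\widehat{\mathcal L}_w$ has excess risk at most $\min\{1,2\Delta_w\}$. Apply Theorem 1 with $|w|=\nu:=\nu(S)$.

**Lower bound.** We embed Assouad's hypercube argument in the latent variables. Let $x_1,\dots,x_d$ be shattered by $\mathcal H$. For $b\in\{\pm1\}^d$, let $D_b^\varepsilon$ draw $x_t$ uniformly and give it the label $b_t$ with probability $(1+\varepsilon)/2$. The distribution $D^0=D_b^0$ does not depend on $b$. Set
$$\varepsilon=\min\Big\{\frac12,\sqrt{\frac d{6\nu}}\Big\}.$$

Let $y$ be a cover with $|y|=\nu$. The variable $X_j$ consists of two independent parts:

- a Poisson process on $[0,1]$ with rate $y_j$, whose points carry independent marks drawn from $D_b^\varepsilon$;
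- one spare example drawn from $D^0$.

Put $s_i=(Sy)_i\ge1$. If the processes indexed by $A_i$ have a point in $[0,1/s_i]$, let $Z_i$ be the mark of the earliest one. Otherwise let $Z_i$ be the spare example of the smallest index in $A_i$.

The first case has probability $c=1-e^{-1}$ for every $i$. All examples therefore have the marginal
$$cD_b^\varepsilon+(1-c)D^0=D_b^{c\varepsilon}.$$
Under this marginal, a classifier $h$ has excess risk $\frac{c\varepsilon}d\,\#\{t:h(x_t)\ne b_t\}$.

Suppose $b$ and $b'$ differ in one coordinate. The arrival times and spare examples have the same law under both, and the expected number of marks is $\nu$. The Kullback–Leibler divergence between the two laws of $X$ is therefore
$$\nu\cdot\frac\varepsilon d\ln\frac{1+\varepsilon}{1-\varepsilon}\le\frac{3\nu\varepsilon^2}d\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The maps $\phi_i$ do not depend on $b$, so the same bound holds for the two laws of the sample.

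For uniformly random $b$, any learner consequently satisfies $\mathbb P(h(x_t)\ne b_t)\ge1/4$ for each $t$. Its average excess risk is at least
$$\frac{c\varepsilon}4\ge\frac{c}{4\sqrt6}\min\Big\{1,\sqrt{\frac d\nu}\Big\}\ge\frac1{16}\min\Big\{1,\sqrt{\frac d\nu}\Big\}.\qquad∎$$

## F Proof of Theorem 4: Lower Bounds for Symmetrisation

**Construction.** Fix positive integers $r<v$, $b$ and $Q$. For each $r$-element set $T\subseteq[v]$, let $X_T$ be uniform on $[Q]$, so that $N=\binom vr$. The sample consists of $b$ identical copies of each
$$Z_i=(i,(X_T)_{T\ni i}),\qquad i\in[v].$$
It has size $n=vb$ and is read-$rb$.

Let $x\in[Q]^N$ and $z=(i,(z_T)_{T\ni i})$. Call $U\subseteq[v]$ a *witness* for $z$ if $i\in U$ and no $r$-element set $T\supseteq U$ satisfies $z_T=x_T$. Define
$$f_x(z)=\frac{\min\{|U|:U\text{ is a witness for }z\}-1}{r}.$$
Every set of size $r+1$ containing $i$ is a witness, so $f_x$ takes values in $[0,1]$. Let $\mathcal F=\{f_x:x\in[Q]^N\}$.

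**The gap is large.** At $x=X$, no set of size at most $r$ is a witness, so $\widehat{\mathcal L}(f_x)=1$. For any fixed $x$, with probability at least $1-N/Q$ no coordinate of $X$ agrees with $x$. In that case $\{i\}$ is a witness for $Z_i$, and $f_x(Z_i)=0$. Hence $\mathcal L(f_x)\le N/Q$ for every $x$, and
$$\Delta\ge1-N/Q.\tag{11}$$

**The complexity is small.** If $U$ is a witness for $Z_i$, then $U\cup\{i'\}$ is a witness for $Z_{i'}$, because both examples are read from the same array. Therefore $|f_x(Z_i)-f_x(Z_{i'})|\le1/r$ for all $x,i,i'$. For each $x$ and each realisation of $X$, we can thus write $f_x(Z_i)=c+e_i$ with $c\in[0,1]$ and $|e_i|\le1/(2r)$.

Let $\tau_i$ be the sum of the $b$ signs attached to the copies of $Z_i$. Then
$$\mathfrak R_n\le\frac1{vb}\Big(\mathbb E\Big|\sum_i\tau_i\Big|+\frac1{2r}\sum_i\mathbb E|\tau_i|\Big)\le\frac1{\sqrt b}\Big(\frac1{\sqrt v}+\frac1{2r}\Big).\tag{12}$$

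For (a), use (11) and (12) with $r=k$, $b=1$, $v>\max\{k,\eta^{-2}\}$ and $Q\ge N/\eta$.

For (b), take $v=r^2$, $b=\lfloor k/r\rfloor\ge k/(2r)$ and $Q=2N$. Then $N\le r^{2r}$ and $\Delta\ge1/2$, while $\mathfrak R_n\le3/(2r\sqrt b)\le3/\sqrt{kr}$. ∎

## G Proof of Proposition 2: Stochastic Block Models

**The packing number.** Put $\mu=n(p+q)/2\ge4\sqrt{n\ln n}$. Each closed neighbourhood has expected size in $[\mu,\mu+1]$. By Hoeffding's inequality, its size deviates from the mean by more than $\mu/2$ with probability at most $2e^{-\mu^2/(2n)}\le2n^{-8}$. Two given nodes have no common neighbour with probability at most $(1-q^2)^{n-2}\le n^{-8}$.

By a union bound, with probability at least $1-1/n$ every two examples overlap and $\mu/2\le|A_i|\le2\mu$ for all $i$. On this event, since $S$ is symmetric, the constant vector $1/(2\mu)$ is a packing and the constant vector $2/\mu$ is a cover. This gives the bounds on $\nu_1$.

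**Generalisation to a new graph.** Let $G$ denote the graph, and decompose
$$\widehat{\mathcal L}-\mathbb E\widehat{\mathcal L}=\big(\widehat{\mathcal L}-\mathbb E[\widehat{\mathcal L}\mid G]\big)+\big(\mathbb E[\widehat{\mathcal L}\mid G]-\mathbb E\widehat{\mathcal L}\big).$$
Given $G$, the sample is read-$k_1$ in the node variables, and the first part of the proof gives $\mathbb Ek_1\le2\mu+1$. By Theorem 1, the first term has expected supremum at most $C\sqrt{d(p+q)}$.

Since $G$ and $X$ are independent, the second term equals
$$\mathbb E\big[\widehat{\mathcal L}-\mathbb E[\widehat{\mathcal L}\mid X]\ \big|\ G\big].$$
Given $X$, example $i$ is a function of the edge indicators at node $i$, so the sample is read-$2$ in the edges. By Jensen's inequality and Theorem 1, this term has expected supremum at most $C\sqrt{d/n}$. As $p+q\ge1/n$, the claim follows. ∎
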